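\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\sW}{\mathcal W}
\newcommand{\sM}{\mathcal M}
\newcommand{\sR}{\mathcal R}
\newcommand{\sE}{\mathcal E}
\newcommand{\sU}{\mathcal U}
\newcommand{\sA}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\me}{\mathrm e}

\title{Consistency and minimax rates in the admixture model under conditions of anchor type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the admixture model the genotypes of $N$ individuals at $M$ SNPs are binomial with success probabilities $FQ$. Here $F$ holds the allele frequencies of $K$ populations and $Q$ holds the ancestry proportions. Anchor conditions make $Q$ identifiable. I determine when, and how fast, $Q$ can then be estimated.

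I treat every condition that asks for finitely many SNPs and individuals with parameters in a prescribed compact semialgebraic set, under a regularity assumption that excludes deterministic genotypes. I assume that $K$ is fixed, that $F$ and $Q$ are well conditioned, and that $M$ and $N$ are large with $\log N\le M^{1/4}$. The condition is met by $m$ disjoint sets of SNPs, where $m$ is at most a small fraction of $M$. If the condition identifies the model and
\[
\rho=\frac{\log^2(M/m)}{\sqrt N\,\min(N,\log M)^{3/2}}
\]
is small, then the minimax error is of order $M^{-1/2}+\omega(\rho,\sqrt{\log N/M})$, where $\omega$ is a deterministic stability modulus of the condition.

For anchor SNPs with frequencies bounded away from zero the order is $\min(1,M^{-1/2}+\rho)$. So this identifiable model has a uniformly consistent estimator exactly when $N/\log(M/m)\to\infty$, and no number of SNPs brings the error below order $N^{-2}$. No regular condition of this type on SNPs alone does better, and some conditions without anchors do equally well.
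\end{abstract}

\section{Introduction}

A sample of $N$ diploid individuals is typed at $M$ diallelic SNPs. The individuals descend from $K$ populations. The matrix $F\in[0,1]^{M\times K}$ contains the frequency $F_{sk}$ of the reference allele of SNP $s$ in population $k$. The $i$-th column of the $K\times N$ matrix $Q$ is a probability vector, the ancestry of individual $i$. Both matrices are unknown, and we observe independent genotypes
\begin{equation}\label{eq:model}
G_{si}\sim\operatorname{Binomial}(2,\Pi_{si}),\qquad \Pi=FQ .
\end{equation}

Following \cite{DS,CS}, van Waaij \cite{vW} proves that $\Pi$ determines $F$ and $Q$, up to relabelling, in two models. In one, every population has an \emph{anchor individual}, who descends from that population only. In the other, every population has an \emph{anchor SNP}, whose reference allele occurs in that population only. In both, the other matrix satisfies an independence condition. He asks for precise necessary conditions, and whether anchors can be avoided. His reason for asking is that consistent estimation requires identifiability.

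Identifiability concerns $\Pi$. But each entry of $\Pi$ is seen through just two alleles, and each new SNP brings $K$ new parameters. I therefore study the question behind that of \cite{vW}: which conditions allow $Q$ to be recovered from $G$, and with what accuracy? Theorem~\ref{thm:main} gives the minimax rate, up to constants, for all regular conditions that demand the presence of finitely many special SNPs or individuals (Definition~\ref{def:condition}). It assumes well conditioned matrices, as in \eqref{eq:cond}, and sample sizes in the range \eqref{eq:range}. Under these assumptions it has three consequences.

\begin{enumerate}[(1)]
\item With $m$ anchor SNPs per population, of frequency at least a fixed $\delta>0$, the minimax root mean square error per individual is of order
\[
\min\Big\{1,\ \frac1{\sqrt M}+\frac{\log^2(M/m)}{\sqrt N\,\min(N,\log M)^{3/2}}\Big\}.
\]
For $m=1$ and $\log M\le N$ the last term is $\sqrt{\log M/N}$. If a fixed fraction of the SNPs are anchors, it is of order $N^{-1/2}(\log M)^{-3/2}+N^{-2}$.
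\item The two anchor models look like mirror images, but they are far apart statistically. With anchor individuals the order is $\sqrt{\log N/M}$, which vanishes for a fixed sample as $M\to\infty$. With anchor SNPs the error does not vanish. Theorem~\ref{thm:consistency} tells, for every regular condition, on which side it falls.
\item Among regular conditions on SNPs alone, anchors give the best possible rate. They are not needed for it: a fixed sufficiently scattered pattern of SNPs gives the same rate (Theorem~\ref{thm:anchors}).
\end{enumerate}

For the admixture model, \cite{PR} proves a central limit theorem when a reference panel is available. In \cite{Hei} the maximum likelihood estimator is studied as $M,N\to\infty$, and the row space of $Q$ is estimated in \cite{CS,vWea}. It is known that identifiability does not need anchors. See \cite{HSS,Fu} for the sufficiently scattered condition, \cite{VGL} for bounded factors and \cite{KK} for an approach through rigidity.

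In topic models, which have multinomial sampling, \cite{KW,BBW} give nearly minimax rates for the analogue of $F$ under anchor words. In \cite{KPST} this is done for the analogue of $Q$ under anchor documents, so the rate for anchor individuals in (2) is to be expected. Upper bounds under a scattering condition are in \cite{CHYL}, and \cite{NH} gives minimax rates when the proportions have a Dirichlet distribution. A related problem is the estimation of a support under Gaussian noise \cite{GT,BKY}, where \cite{BKY} leaves a gap between the upper and lower bounds. I know of no earlier work that gives the rate in (1), or matching bounds for a whole class of identifiability conditions.

Several ideas are borrowed. Unbiased estimation of a polynomial, paired with priors that match moments, goes back to \cite{LNS,CL}. Chebyshev polynomials are used in this way in \cite{WY}, and moments of binomial parameters in \cite{TKV}. Describing a rate by a modulus follows \cite{DL}. The main difficulty here is that the linear forms to which the polynomial must be applied depend on the unknown $Q$, while an individual supports unbiased estimation only up to degree two.

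\paragraph{Notation}
The unit vectors are $e_k$, the vector of ones is $\one$, and $P$ is always a permutation matrix. The transpose of $A$ is $A'$, its rows are $A_{s\star}$ and its columns $A_{\star i}$. The submatrix with columns in $S$ is $A_S$. I write $\|A\|$ for the Frobenius norm and $|A|_\infty$ for the largest absolute entry. The inequalities $\ge$ and $>$ are entrywise, and $\succeq$ is the positive semidefinite order. The $k$-th elementary symmetric polynomial is $\sigma_k$. Finally, $a\asymp b$ means that $a/b$ lies between two positive constants.

\section{Identifiability and consistency}

\subsection{Conditions of anchor type}

Fix integers $K\ge2$ and $J,L\ge0$. A set is semialgebraic if it is a finite union of sets given by finitely many polynomial equations and inequalities.

\begin{definition}\label{def:condition}
Consider pairs $(W,Z)$, where $W\in[0,1]^{J\times K}$ and $Z$ is a $K\times L$ matrix whose columns are probability vectors. A \emph{condition} is a non-empty compact semialgebraic set $\sW$ of such pairs that is closed under the relabellings $(W,Z)\mapsto(WP,P'Z)$.

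A \emph{witness} for $(F,Q)$ is a list of $J$ distinct SNPs and $L$ distinct individuals whose rows in $F$ and columns in $Q$ form a pair in $\sW$.

The condition is \emph{regular} if all entries of $W\one/K$ and of $WZ$ lie in $(0,1)$ whenever $W$ and $Z$ occur in $\sW$, in the same pair or not.
\end{definition}

The positions of the witnesses are unknown. If $L=0$, the condition is on SNPs alone, and regularity says that no row of a matrix $W$ is $0$ or $\one'$. If $J=0$, it is on individuals alone and is always regular. The \emph{anchor SNP condition} has $J=K$, $L=0$ and $W=DP$, where $D$ is diagonal with diagonal entries in $[\delta,1]$, for a fixed $\delta>0$. The \emph{anchor individual condition} has $J=0$, $L=K$ and $Z=P$.

Let $\sM(\sW)$ be the set of pairs $(F,Q)$, both of rank $K$, that have a witness. As in \cite{vW}, a model is identifiable if any two of its pairs with the same product differ by a relabelling.

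Other factorisations of $FQ$ have the form $(FR,R^{-1}Q)$. Let $\sR$ be the set of invertible $K\times K$ matrices $R$ such that $\one'R=\one'$ and $Rq>0$ for some probability vector $q>0$.

\begin{definition}
Let $\eps,\eta\ge0$. An invertible matrix $R$ is \emph{$(\eps,\eta)$-feasible} if there is a pair $(W,Z)\in\sW$ with
\[
-\eps\le WR\le1+\eps\qquad\text{and}\qquad R^{-1}Z\ge-\eta .
\]
It is an \emph{$(\eps,\eta)$-ambiguity} if both $R$ and $R^{-1}$ are $(\eps,\eta)$-feasible. The condition is \emph{rigid} if the only $(0,0)$-ambiguities in $\sR$ are the permutation matrices. Its \emph{modulus} is
\[
\omega(\eps,\eta)=\max\big\{\|R-I\|:\ \one'R=\one',\ \|R-I\|\le\tfrac1{2K},\ R\text{ is an }(\eps,\eta)\text{-ambiguity}\big\}.
\]
\end{definition}

These notions do not involve $M$ or $N$. If $R$ is an ambiguity, then so are $PR$ and $RP$. The matrices in the definition of $\omega$ lie in $\sR$ (take $q=\one/K$), so $\omega(0,0)=0$ for a rigid condition. The modulus is non-decreasing in both arguments, and by compactness
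\begin{equation}\label{eq:usc}
\omega(\eps,\eta)\downarrow\omega(\eps_0,\eta_0)\qquad\text{as }\eps\downarrow\eps_0,\ \eta\downarrow\eta_0 .
\end{equation}
Near the origin, multiplying the arguments by a constant changes $\omega$ by at most a constant factor (Lemma~\ref{lem:doubling}).

The identifiability question itself has a short answer.

\begin{theorem}\label{thm:ident}
Let $M\ge2J+K$ and $N\ge2L+K$. Then $\sM(\sW)$ is identifiable if and only if $\sW$ is rigid.
\end{theorem}

\begin{proof}
Let $(F,Q)$ and $(F^1,Q^1)$ in $\sM(\sW)$ have the same product. All four matrices have rank $K$, so $F^1=FR$ and $Q=RQ^1$ with $R$ invertible. From $\one'RQ^1=\one'Q^1$ we get $\one'R=\one'$. The mean columns of $Q^1$ and $Q$ are positive and $R$ maps the first to the second, so $R\in\sR$. The two witnesses show that $R$ is a $(0,0)$-ambiguity. If $\sW$ is rigid, $R$ is a permutation matrix.

Conversely, let $R\in\sR$ be a $(0,0)$-ambiguity that is not a permutation matrix, and let $q>0$ be a probability vector with $Rq>0$. Let $(W^0,Z^0)$ and $(W^1,Z^1)$ make $R$ and $R^{-1}$ feasible. Give $F$ the rows of $W^0$ and of $W^1R^{-1}$, and let its other rows run cyclically through $\one'/2+\zeta e_k'$, $k=1,\dots,K$. Give $Q$ the columns of $Z^0$ and of $RZ^1$, and let its other columns run cyclically through $(1-\zeta)Rq+\zeta e_k$. For small $\zeta>0$, both $(F,Q)$ and $(FR,R^{-1}Q)$ lie in $\sM(\sW)$. They do not differ by a relabelling.
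\end{proof}

\subsection{The minimax rate}

A rate requires a quantitative form of the rank assumption. For $\kappa>0$, let $\sM(\sW,m,\kappa)$ be the set of pairs that satisfy
\begin{equation}\label{eq:cond}
F'F\succeq\kappa MI,\qquad QQ'\succeq\kappa NI,
\end{equation}
and have $m$ witnesses with pairwise disjoint sets of SNPs. The witnesses may share individuals, and for $J=0$ the value of $m$ is immaterial. The loss is
\[
\ell(\hat Q,Q)=N^{-1/2}\min_P\|P\hat Q-Q\|,
\]
which is a pseudometric. For $0<\alpha\le1/10$ the minimax error is
\[
\sE_\alpha=\inf\Big\{t>0:\ \text{some estimator has }\sup_{\sM(\sW,m,\kappa)}\Pr\big(\ell(\hat Q,Q)>t\big)\le\alpha\Big\}.
\]
Estimators may be randomised. I assume throughout that
\begin{equation}\label{eq:range}
\log N\le M^{1/4},\qquad 1\le m\le\frac M{32J+2},
\end{equation}
and I put
\[
\rho=\frac{\log^2(M/m)}{\sqrt N\,\min(N,\log M)^{3/2}},\qquad\tau=\sqrt{\frac{\log N}M}.
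\]

\begin{theorem}\label{thm:main}
Let $\sW$ be a condition and let $0<\kappa\le\kappa_0(\sW)$, where $\kappa_0(\sW)$ is sufficiently small. There are $N_0$ and $\rho_0>0$, depending on $\sW$ and $\kappa$, and $M_0$ and $C$, depending also on $\alpha$, such that the following holds for all $N\ge N_0$, $M\ge M_0$ and $m$ that satisfy \eqref{eq:range}.
\begin{enumerate}[(i)]
\item If $\sW$ is not rigid, then $\sE_\alpha\ge1/C$.
\item If $\sW$ is rigid and $\rho\le\rho_0$, then $\sE_\alpha\le C\big(M^{-1/2}+\omega(\rho,\tau)\big)$.
\item If $\sW$ is rigid and regular, then $\sE_\alpha\ge C^{-1}\big(M^{-1/2}+\omega(\min(\rho,\rho_0),\tau)\big)$.
\end{enumerate}
In particular, for a rigid regular condition and $\rho\le\rho_0$,
\[
\sE_\alpha\asymp M^{-1/2}+\omega(\rho,\tau).
\]
\end{theorem}

For rigid conditions one can take $\kappa_0=1/(32K)$. The estimator in (ii) does not use $m$. It also estimates $K$. So, as in \cite{vW}, the number of populations may be unknown, provided a rigid condition is specified for each possible number.

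\begin{proof}[Proof of (i)]
Repeat the construction in Theorem~\ref{thm:ident} with $m$ copies of $W^0$ and of $W^1R^{-1}$. At least half of the rows and columns are cyclic ones, so both pairs satisfy \eqref{eq:cond} for a suitable $\kappa_0$. They give the same law of $G$, while $\ell(Q,R^{-1}Q)\ge\sqrt\kappa\min_P\|P-R^{-1}\|>0$.
\end{proof}

Part (ii) is proved next, and part (iii) in Section~\ref{sec:necessary}.

\subsection{Sufficient conditions for consistency}

The estimator has three steps. The first finds $Q$ up to an invertible matrix. The second tests which linear combinations of the columns of $F$ could be allele frequencies. The third selects a factorisation.

In this subsection $c,C,C_0,\dots$ depend on $\sW$ and $\kappa$, and $C_\alpha$ may also depend on $\alpha$. The values of $c$, $C$ and $C_\alpha$ change from line to line. I take $N$ large in terms of $\sW,\kappa$, and $M$ large in terms of $\sW,\kappa,\alpha$. Then $M^{-1/2}\le\tau\le M^{-3/8}$. Call a matrix $X$ \emph{small} if
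\[
\|X\|\le C_\alpha\sqrt{N/M}\qquad\text{and}\qquad|X|_\infty\le C_\alpha\tau .
\]

Write $G=H+H^*$ with $0$--$1$ matrices $H$ and $H^*$, where a fair coin assigns the reference allele of each heterozygote. All entries of $H$ and $H^*$ are independent, and $H_{si}$ and $H^*_{si}$ are Bernoulli$(\Pi_{si})$.

\begin{lemma}\label{lem:blocks}
If $QQ'\succeq\kappa NI$, there are $B=\lfloor\kappa N/(2K)\rfloor$ disjoint sets $S_1,\dots,S_B$ of $K$ individuals each, with $\|Q_{S_j}^{-1}\|\le C$.
\end{lemma}

\begin{proof}
Choose the sets one at a time. Columns have norm at most one, so the Gram matrix of the unused columns stays $\succeq\kappa NI/2$. By the Cauchy--Binet formula, some set $S$ of $K$ unused columns has $\det(Q_S)^2\ge(\kappa/2)^K$. Cramer's rule bounds $Q_S^{-1}$.
\end{proof}

\begin{lemma}\label{lem:pilot}
From $H$ and $\kappa$ one can compute a number $\tilde K$ and a $\tilde K\times N$ ancestry matrix $\tilde Q$ with $\tilde Q\tilde Q'\succeq\kappa NI$, such that the following holds with probability at least $1-\alpha/2$. We have $\tilde K=K$, and $Q-A_1\tilde Q$ is small for some $A_1$ with $\|A_1\|\le C$.
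\end{lemma}

\begin{proof}
For an $N\times N$ matrix $X$, let $X^\circ$ be $X$ with its diagonal set to zero, and define the seminorm
\[
[X]=\frac{\sqrt M}N\|X^\circ\|+\frac{|X^\circ|_\infty}\tau .
\]
Each off-diagonal entry of $H'H/M$ is an average of $M$ independent $0$--$1$ variables, and its mean is the corresponding entry of $\Pi'\Pi/M$. By the inequalities of Markov and Hoeffding, $[(H'H-\Pi'\Pi)/M]\le C_\alpha$ with probability at least $1-\alpha/2$. Assume this event.

Let $(\tilde F,\tilde Q)$ minimise $[(H'H-\tilde Q'\tilde F'\tilde F\tilde Q)/M]$ over all pairs that satisfy \eqref{eq:cond}, with any number $\tilde K$ of populations. Taking traces gives $\tilde K\le1/\kappa$, so the minimum exists. Put $\Sigma=F'F/M$ and $\tilde\Sigma=\tilde F'\tilde F/M$. Then $\Delta=Q'\Sigma Q-\tilde Q'\tilde\Sigma\tilde Q$ has $[\Delta]\le C_\alpha$.

Grouping the sets of Lemma~\ref{lem:blocks} gives disjoint sets of individuals $I_1,I_2,I_3$ with $Q_{I_a}Q_{I_a}'\succeq cNI$. For $a=1,2$, the matrix $Q_{I_a}'\Sigma$ has a left inverse $\Lambda_a$ with $\|\Lambda_a\|\le CN^{-1/2}$. Put $A_a=\Lambda_a\tilde Q_{I_a}'\tilde\Sigma$, so that $\|A_a\|\le C$. For $i\notin I_a$,
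\[
Q_{\star i}-A_a\tilde Q_{\star i}=\Lambda_a\,(\Delta_{ji})_{j\in I_a},
\]
and only off-diagonal entries of $\Delta$ occur. Hence $Q-A_a\tilde Q$ is small on the columns outside $I_a$.

In particular, the $K$-th singular value of $A_1\tilde Q_{I_3}$ is at least $c\sqrt N$, so $\tilde K\ge K$. Exchanging the roles of the two pairs gives $\tilde K=K$. It follows that the smallest singular value of $\tilde Q_{I_3}$ is at least $c\sqrt N$. As $(A_1-A_2)\tilde Q_{I_3}$ is small, $\|A_1-A_2\|\le C_\alpha M^{-1/2}$. So $Q-A_1\tilde Q$ is small on $I_1$ too.
\end{proof}

From now on we condition on an $H$ for which the conclusion of Lemma~\ref{lem:pilot} holds. Let $S_1,\dots,S_B$ be the sets that Lemma~\ref{lem:blocks} gives for $\tilde Q$, and put
\[
D_j=Q_{S_j}\tilde Q_{S_j}^{-1},\qquad A=\frac1B\sum_{j=1}^BD_j .
\]
We have $D_j-A_1=(Q-A_1\tilde Q)_{S_j}\tilde Q_{S_j}^{-1}$ and $B\asymp N$. So $\sum_j\|D_j-A_1\|^2\le C_\alpha B/M$ and $\|A-A_1\|\le C_\alpha M^{-1/2}$. Therefore
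\begin{equation}\label{eq:A}
Q-A\tilde Q\text{ is small},\qquad\frac1B\sum_j\|D_j-A\|^2\le\frac{C_\alpha}M,\qquad\|A\|,\|A^{-1}\|\le C_0 .
\end{equation}
The bound on $A^{-1}$ follows from \eqref{eq:cond} and $\|\tilde Q\|\le\sqrt N$. Also $\one'A=\one'$, because $\one'D_j=\one'$ for every $j$.

Let $h=1/(MN^2)$, so that $h\le C\rho$ and $h\le\tau$. Define the grid
\[
\sU=\{u\in h\mathbb Z^K:\ \one'u=1,\ \|u\|\le2C_0\}.
\]
By \eqref{eq:range}, $\log|\sU|\le CM^{1/4}$. For $u\in\sU$ put $x_s(u)=F_{s\star}Au$.

A single $x_s(u)$ is observed with noise of order $N^{-1/2}$. The next lemma detects much smaller excursions from $[0,1]$, if enough SNPs make them.

\begin{lemma}\label{lem:test}
There is an integer $n$ with $n^2\asymp\sqrt N\min(N,\log M)^{3/2}$, and a rule based on $H^*$ and $\tilde Q$ that accepts or rejects each $u\in\sU$, such that the following holds with probability at least $1-\alpha/2$.
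\begin{enumerate}[(a)]
\item Every $u$ with $x_s(u)\in[0,1]$ for all $s$ is accepted.
\item If $u$ is accepted and $0<t\le1$, then $x_s(u)\notin[-t,1+t]$ for at most $8M\exp(-n\sqrt t)$ SNPs.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $z_{sj}(u)=(H^*_{si})_{i\in S_j}\tilde Q_{S_j}^{-1}u$. For fixed $u$ these variables are independent and bounded by $C$, with means $F_{s\star}D_ju$. By the definition of $A$ and by \eqref{eq:A},
\begin{equation}\label{eq:means}
\frac1B\sum_j\E z_{sj}=x_s,\qquad\frac1B\sum_j(\E z_{sj}-x_s)^2\le\frac{C_\alpha}M .
\end{equation}
Let $\bar z_s=B^{-1}\sum_jz_{sj}$. This is linear in $u$. Apply Hoeffding's inequality to its $K$ coefficients, for every $s$. With probability at least $1-1/M$,
\begin{equation}\label{eq:screen}
|\bar z_s(u)-x_s(u)|\le b:=C_1\sqrt{\log M/B}\qquad\text{for all $s$ and all }u\in\sU .
\end{equation}

Let $n$ be the largest even integer with $n\le\min\{B,\ c_0B^{1/4}(\log M)^{3/4}\}$, where $c_0$ is chosen below. Let $p(x)=T_n(2x-1)$, with $T_n$ the Chebyshev polynomial. Let $\hat p_s$ be the statistic of Lemma~\ref{lem:blossom}, computed from $z_{s1},\dots,z_{sB}$. Truncate each $\hat p_s$ to $[-M^{1/4},M^{1/4}]$, and let $\hat T(u)$ be the average over $s$ of the truncated values. The rule is:
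\[
\text{accept $u$ if }\ \hat T(u)\le2\ \text{ and }\ \bar z_s(u)\in[-b,1+b]\text{ for all }s .
\]

Call $u$ \emph{tame} if $x_s(u)\in[-2b,1+2b]$ for all $s$. This does not depend on $H^*$. For tame $u$, Lemmas~\ref{lem:cheb} and~\ref{lem:blossom} give
\[
(\E\hat p_s^2)^{1/2}\le\exp\big(2n\sqrt{2b}+C(n^4/B)^{1/3}\big)\le M^{3c_0\sqrt{C_1}+Cc_0^{4/3}}\le M^{1/16},
\]
once $c_0$ is small enough. The same lemmas and \eqref{eq:means} give $|\E\hat p_s-p(x_s)|\le C_\alpha M^{-7/16}$. Truncation changes the mean by at most $M^{-1/4}\E\hat p_s^2\le M^{-1/8}$. By Hoeffding's inequality, $|\hat T(u)-\E\hat T(u)|>1/2$ has probability at most $2\exp(-\sqrt M/8)$. So, outside an event of probability $1/M+2|\sU|\exp(-\sqrt M/8)\le\alpha/2$, we have \eqref{eq:screen} and
\[
\Big|\hat T(u)-\frac1M\sum_sp(x_s(u))\Big|\le1\qquad\text{for all tame }u .
\]

Now (a) follows from $|p|\le1$ on $[0,1]$. An accepted $u$ is tame by \eqref{eq:screen}, so $\sum_s(p(x_s)+1)\le4M$. All terms are non-negative. By Lemma~\ref{lem:cheb}, a term with $x_s\notin[-t,1+t]$ is at least $\frac12\exp(n\sqrt t)$. This gives (b).
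\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Assume the conclusions of Lemmas~\ref{lem:pilot} and~\ref{lem:test}. Let $\sA$ be the set of invertible $K\times K$ matrices $U$ such that
\begin{itemize}
\item all columns of $U$ are accepted elements of $\sU$, and $\|U^{-1}\|\le2C_0$;
\item $U^{-1}\tilde Q\ge-C'_\alpha\tau$, and every row of $U^{-1}\tilde Q$ has mean at least $\kappa/2$.
\end{itemize}

\emph{The set $\sA$ contains a matrix near $A^{-1}$.}
Round the columns of $A^{-1}((1-t)I+t\one\one'/K)$ to $\sU$, where $t$ is a sufficiently large constant times $h$. This gives $U_0$ such that the columns of $AU_0$ are probability vectors and $\|AU_0-I\|\le Ch$. The entries of $FAU_0$ lie in $[0,1]$, so the columns of $U_0$ are accepted. By \eqref{eq:A}, $\|U_0^{-1}\|\le2C_0$ and $|U_0^{-1}\tilde Q-Q|_\infty\le C_\alpha\tau$. The rows of $Q$ have mean at least $\kappa$, by \eqref{eq:cond} and $Q_{ki}\ge Q_{ki}^2$. So $U_0\in\sA$ if $C'_\alpha$ is large enough.

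\emph{For every $U\in\sA$ the matrix $AU$ is feasible.}
Put $\eps=n^{-2}\log^2(9KM/m)$. Then $\eps\le C\rho\le1$ if $\rho_0$ is small. By Lemma~\ref{lem:test}(b), fewer than $m$ rows of $FAU$ have an entry outside $[-\eps,1+\eps]$. So one of the $m$ witnesses avoids these rows. Moreover, by \eqref{eq:A},
\[
(AU)^{-1}Q=U^{-1}\tilde Q+(AU)^{-1}(Q-A\tilde Q)\ge-C_\alpha\tau .
\]
Hence $AU$ is $(C\rho,C_\alpha\tau)$-feasible. The matrices $U_0^{-1}U$ and $AU$ are within $Ch$ of each other, and so are their inverses. Thus there are constants $C_2$ and $C''_\alpha$ such that $U_0^{-1}U$ is $(C_2\rho,C''_\alpha\tau)$-feasible for all $U\in\sA$.

\emph{The estimator.}
For $V\in\sA$, let $\eps(V)\in[0,\infty]$ be the least number such that $V^{-1}U$ is $(\eps(V),C''_\alpha\tau)$-feasible for all $U\in\sA$. Let $\hat U$ minimise $\eps(V)$, and put
\[
\hat Q=\hat U^{-1}\tilde Q .
\]
(If $\sA$ is empty, put $\hat Q=\tilde Q$.) Let $R=A\hat U$. We have seen that $R$ is $(C\rho,C_\alpha\tau)$-feasible. Since $\eps(\hat U)\le\eps(U_0)\le C_2\rho$, so is $\hat U^{-1}U_0$. This matrix and its inverse are within $Ch$ of $R^{-1}$ and $R$. Hence $R$ is a $(C\rho,C_\alpha\tau)$-ambiguity.

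The mean column $q$ of $\hat Q$ is a probability vector with $q\ge\kappa/2$. Its image $Rq$ is the mean column of $A\tilde Q$, so $Rq\ge\kappa/2$. Also $\|R\|,\|R^{-1}\|\le C$. So $R$ lies in a compact subset of $\sR$ that does not depend on $M,N,m,\alpha$. By rigidity and compactness, $\|R-P\|\le1/(2K)$ for some $P$, provided $\rho_0$ is small and $M_0$ is large. Then Lemma~\ref{lem:doubling} gives
\[
\|R-P\|=\|P'R-I\|\le\omega(C\rho,C_\alpha\tau)\le C_\alpha\,\omega(\rho,\tau).
\]
Finally $R\hat Q=A\tilde Q$, so
\[
\|P\hat Q-Q\|\le\|P-R\|\,\|\hat Q\|+\|A\tilde Q-Q\|\le C_\alpha\sqrt N\big(\omega(\rho,\tau)+M^{-1/2}\big).\qedhere
\]
\end{proof}

\section{Necessary conditions}\label{sec:necessary}

The lower bound rests on the observation that a witness can be hidden. A SNP whose frequencies leave $[0,1]$ slightly, in a competing factorisation, can be masked by other SNPs. An individual can be masked in the same way.

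\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
We may take $\alpha=1/10$, and we may let the estimator see the $2N$ separate alleles at each SNP. Below, $o(1)$ is a quantity that is as small as we wish when $M_0$ and $N_0$ are large.

Call $\frac14\one'+\frac12e_k'$ the \emph{standard rows} and $\frac1{2K}\one+\frac12e_k$ the \emph{standard columns}, $k=1,\dots,K$. Suppose at least half of the rows of $F$ and of the columns of $Q$ run cyclically through these, up to sufficiently small perturbations. Then \eqref{eq:cond} holds with $\kappa=1/(32K)$.

Consider convex combinations of standard rows, $\one'/2$ and rows of matrices $W$ that occur in $\sW$. Likewise, consider convex combinations of standard columns, $\one/K$ and columns of matrices $Z$ that occur in $\sW$. By regularity and compactness there is a $\beta>0$ such that
\begin{equation}\label{eq:beta}
\text{the product of such a row and such a column lies in }[2\beta,1-2\beta].
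\end{equation}
Suppose the allele probabilities of one individual lie in $[\beta,1-\beta]$ and each is changed by at most $y$. Then the $\chi^2$-divergence of the new law of that individual's data from the old one is at most
\begin{equation}\label{eq:chi}
(1+2y^2/\beta)^{2M}-1\le\exp(4My^2/\beta)-1 .
\end{equation}

\emph{Step 1: the term $M^{-1/2}$.}
Fix $(W,Z)\in\sW$. Let $F$ consist of $m$ copies of $W$ and standard rows. For $d\in\{0,1\}^{N-L}$, let $Q^d$ consist of $Z$ and standard columns, with $d_iy(e_1-e_2)$ added to the $i$-th standard column. Take $y=cM^{-1/2}$, with $c$ so small that, by \eqref{eq:chi}, changing one $d_i$ moves the law of the data by at most $1/10$ in total variation.

By Assouad's lemma \cite[Theorem~2.12]{Tsy}, any estimator of $d$ has, for some $d$, an expected fraction of errors of at least $0.45$. So with probability at least $1/5$ more than a quarter of its coordinates are wrong. For large $M$ the optimal permutation between two matrices $Q^d$ is the identity. If they differ in $k$ columns, their distance is therefore $y\sqrt{2k/N}$. Replacing an estimator of $Q$ by the nearest $Q^d$ at most doubles its loss. Hence $\sE_\alpha\ge cM^{-1/2}$.

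\emph{Step 2: two frames.}
Put $\eps=c_1\min(\rho,1)$ and $\eta=c_1\tau$, with $c_1$ a small constant, and let $R$ attain $\omega(\eps,\eta)$. By rigidity and \eqref{eq:usc}, a small $c_1$ makes $R$ as close to $I$ as we wish.

Describe rows and columns in two frames. A row $f$ and a column $q$ of frame $0$ have coordinates $fR$ and $R^{-1}q$ in frame $1$. Their product does not depend on the frame. A row is \emph{valid} in a frame if its coordinates there lie in $[0,1]$, and a column is valid if its coordinates form a probability vector. The standard rows and columns of frame $0$ are valid in both frames.

Let $(W^0,Z^0)$ and $(W^1,Z^1)$ make $R$ and $R^{-1}$ feasible, and read $(W^a,Z^a)$ in frame $a$. For a row $w$ of $W^a$ and a column $z$ of $Z^a$ define, in frame $a$,
\[
w(x)=(1-x)w+x\one'/2,\qquad z^*=(1-y)z+y\one/K,\qquad y=2K\eta .
\]
The row $w(x)$ is valid in frame $a$ for $0\le x\le1$. Since $\one'/2$ is the same in both frames, $w(x)$ is valid in both for $2\eps\le x\le1$. The coordinates of $\one/K$ in the other frame are at least $1/(2K)$, so $z^*$ is valid in both frames. By \eqref{eq:beta}, and because $R$ is close to $I$, all products of the rows and columns used below lie in $[\beta,1-\beta]$.

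\emph{Step 3: two priors.}
If $J=0$, omit everything that concerns the rows $w$. If $L=0$, omit everything that concerns the columns $z$. Put
\[
n=\min(2N,\lceil2\log M\rceil),\qquad b=\sqrt{\frac{\beta n}{2\me^3N}},\qquad\theta=\min\Big(1,\frac1{2n}\log\frac M{16Jm}\Big).
\]
Then $b\le1$. By \eqref{eq:range}, $\log(M/(16Jm))\ge c\log(M/m)$. Treating the two possible values of $n$ separately, we find $b\theta^2\ge c\min(\rho,1)$. So $2\eps\le b\theta^2/5$ if $c_1$ is small. Lemma~\ref{lem:match} gives laws $\mu_0$ on $[2\eps,b]$ and $\mu_1$ on $[0,b]$ with the same first $n$ moments and
\[
\mu_1(\{0\})\ge\me^{-n\theta}\ge\sqrt{16Jm/M}.
\]

Assign a group of $\lfloor M/(4J)\rfloor$ SNPs to each of the $2J$ rows $w$. Assign a group of $g=\lfloor N/(4L)\rfloor$ individuals to each of the $2L$ columns $z$. All other rows and columns are standard in frame $0$. Let $Q^*$ be the matrix, written in frame $0$, in which everyone in the group of $z$ has ancestry $z^*$. For $a=0,1$, prior $a$ makes the following independent choices.
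\begin{itemize}
\item Each SNP in the group of $w$ gets the row $w(x)$. Here $x\sim\mu_1$ if $w$ belongs to $W^a$, and $x\sim\mu_0$ if $w$ belongs to $W^{1-a}$.
\item The ancestries are those of $Q^*$, except that for each column $z$ of $Z^a$ one uniformly chosen member of its group gets ancestry $z$.
\end{itemize}
The parameter $(F,Q)$ is the result, written in frame $a$.

All rows and columns are valid in that frame, and \eqref{eq:cond} holds. For a row $w$ of $W^a$, the number of SNPs in its group with $x=0$ is binomial, with mean at least $\sqrt{Mm/(4J)}\ge2m$. By Chebyshev's inequality it is at least $m$ with probability $1-O(M^{-1/2})$. So both priors give mass $1-o(1)$ to $\sM(\sW,m,\kappa)$.

\emph{Step 4: the data do not distinguish the priors.}
Let $\Pr_a$ be the law of the data under prior $a$. Let $\Pr_a^*$ be the law when the rows are drawn from prior $a$ but the ancestries are those of $Q^*$.

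Given the rows, the likelihood ratio of $\Pr_a$ to $\Pr_a^*$ in one modified group of individuals is an average of $g$ independent ratios. By \eqref{eq:chi}, its variance is at most $\exp(4My^2/\beta)/g$. For small $c_1$ this is at most $\sqrt N/g$. There are $L$ such groups, so the total variation distance between $\Pr_a$ and $\Pr_a^*$ is $o(1)$.

Under $\Pr_0^*$ and $\Pr_1^*$ the SNPs are independent. At a SNP with row $w(x)$, the alleles $H_1,\dots,H_{2N}$ have success probabilities $\pi_l+x(\frac12-\pi_l)$, with $\pi_l\in[\beta,1-\beta]$. The likelihood ratio with respect to $x=0$ is
\[
\prod_{l=1}^{2N}(1+x\xi_l)=\sum_{k=0}^{2N}x^k\sigma_k(\xi),\qquad\xi_l=\frac{(\frac12-\pi_l)(H_l-\pi_l)}{\pi_l(1-\pi_l)} .
\]
At $x=0$ the $\xi_l$ are independent and centred, with variance at most $1/\beta$. So the $\sigma_k(\xi)$ are orthogonal and $\E\sigma_k(\xi)^2\le\binom{2N}k\beta^{-k}\le(2\me N/(\beta k))^k$. The first $n$ moments of $\mu_0$ and $\mu_1$ agree, and the $k$-th moments differ by at most $b^k$. By the Cauchy--Schwarz inequality, the squared $L^1$-distance between the two mixtures is at most
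\[
\sum_{k=n+1}^{2N}\Big(\frac{2\me Nb^2}{\beta k}\Big)^k\le\sum_{k=n+1}^{2N}\me^{-2k}\le M^{-4}.
\]
For the last inequality, note that either $n\ge2\log M$ or the sum is empty. Summing over the SNPs, $\Pr_0^*$ and $\Pr_1^*$ are within $1/M$ in total variation. So $\Pr_0$ and $\Pr_1$ are within $o(1)$.

\emph{Step 5: the ancestries differ.}
Under prior $0$ the matrix $Q$ is within $Cy/\sqrt N\le CM^{-1/2}$ of $Q^*$, in the loss $\ell$. Under prior $1$ it is within that distance of $R^{-1}Q^*$. By \eqref{eq:cond}, and because $R$ is close to $I$,
\[
\ell(Q^*,R^{-1}Q^*)\ge c\min_P\|P-R^{-1}\|\ge c\|R-I\|=c\,\omega(\eps,\eta).
\]
If $\sE_\alpha$ were less than half the distance between the two sets of ancestry matrices, we could test prior $0$ against prior $1$ with total error $2\alpha+o(1)$. This contradicts Step~4. So $\sE_\alpha\ge c\,\omega(\eps,\eta)-CM^{-1/2}$. Together with Step~1 this gives $\sE_\alpha\ge c(M^{-1/2}+\omega(\eps,\eta))$. Finally, Lemma~\ref{lem:doubling} gives $\omega(\eps,\eta)\ge c\,\omega(\min(\rho,\rho_0),\tau)$ when $\rho_0$ is small.
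\end{proof}

\subsection{Discussion of necessary conditions}

Consider a sequence of triples $(M,N,m)$. An estimator is \emph{uniformly consistent} if, for every $t>0$, the supremum of $\Pr(\ell(\hat Q,Q)>t)$ over $\sM(\sW,m,\kappa)$ tends to zero. By a diagonal argument, one exists exactly when $\sE_\alpha\to0$ for every $\alpha$. Rigidity is necessary for this, by Theorem~\ref{thm:main}(i). What else is needed depends on what the condition says about the individuals.

Let $\mathcal I$ be the set of invertible $R$ with $\one'R=\one'$ such that $R^{-1}Z^0\ge0$ and $RZ^1\ge0$ for some $Z^0$ and $Z^1$ that occur in $\sW$. Say that \emph{the individuals pin the populations} if $I$ is an isolated point of $\mathcal I$. This never happens when $L=0$.

\begin{theorem}\label{thm:consistency}
Let $\sW$ be rigid and regular, and let $\kappa\le\kappa_0$. Consider a sequence that satisfies \eqref{eq:range}, with $N\ge N_0$ and $M\to\infty$.
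\begin{enumerate}[(a)]
\item If the individuals pin the populations, there is a $C=C(\sW,\kappa)$ such that a uniformly consistent estimator exists whenever $N\ge C\log(M/m)$. In particular, a fixed large $N$ suffices if $m/M$ is bounded away from zero.
\item If they do not, a uniformly consistent estimator exists if and only if
\[
N/\log(M/m)\to\infty .
\]
Moreover, there is a rational $\nu=\nu(\sW)\in(0,1]$ with the following property. If $N$ is fixed, $m/M\to\gamma>0$ and $\log(1/\gamma)/N$ is sufficiently small, then the lower and upper limits of $\sE_\alpha$ are both of order $(\log(1/\gamma)/N)^{2\nu}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\lambda=\log(M/m)/N$. Since $\log(M/m)\le\log M$,
\begin{equation}\label{eq:lambda}
\lambda^2\le\rho\le\max(\lambda^2,\sqrt\lambda).
\end{equation}

(a) The matrices in the definition of $\omega(\eps,0)$ lie in $\mathcal I$, and $\omega(\eps,0)\to0$ as $\eps\to0$. As $I$ is isolated, $\omega(\eps_0,0)=0$ for some $\eps_0\in(0,\rho_0]$. For large $C$ we have $\rho\le\eps_0$, by \eqref{eq:lambda}. Then $\omega(\rho,\tau)\le\omega(\eps_0,\tau)\to0$ by \eqref{eq:usc}, and Theorem~\ref{thm:main}(ii) applies.

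(b) The set $\{\|R-I\|:R\in\mathcal I\}$ is semialgebraic and accumulates at $0$, so it contains an interval $(0,t_0)$. If $R\in\mathcal I$ and $\|R-I\|=t\le1/(2K)$, then $\|R^{-1}-I\|\le2t$, so $R$ is a $(2Kt,0)$-ambiguity. Hence
\begin{equation}\label{eq:linear}
\omega(\eps,0)\ge\eps/(2K)\qquad\text{for small }\eps .
\end{equation}
By Theorem~\ref{thm:main}, \eqref{eq:usc} and \eqref{eq:linear}, $\sE_\alpha\to0$ if and only if $\rho\to0$. By \eqref{eq:lambda} this means $\lambda\to0$.

The semialgebraic function $\omega(\eps,0)$ is asymptotic to $a\eps^\nu$, with $a>0$ and $\nu$ rational (Appendix~\ref{sec:semi}). By \eqref{eq:usc} and \eqref{eq:linear}, $0<\nu\le1$. For fixed $N$ we have $\tau\to0$ and $\rho\to\rho_\infty=(\log(1/\gamma)/N)^2$. So all limit points of $\omega(\rho,\tau)$ lie between $\omega(\rho_\infty/2,0)$ and $\omega(2\rho_\infty,0)$.
\end{proof}

These are worst-case statements, in which the SNPs outside the witnesses are restricted only by \eqref{eq:cond}. Assumptions on all SNPs or on all individuals are not covered. Examples are a law for the rows of $F$, or the unadmixed model of \cite{vW}. Conditions that force zeros in $\Pi$, such as anchors on both sides at once, are not regular, and for them only parts (i) and (ii) of Theorem~\ref{thm:main} are proved. I have not tracked the dependence on $K$ and $\kappa$, and I do not claim that the estimator is fast to compute.

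\section{Anchors and scattered SNPs}

It remains to compute the modulus in the main cases. Call $W\in[0,1]^{J\times K}$ \emph{scattered} if
\[
Wv\ge0\ \text{ and }\ \one'v=1\quad\text{imply}\quad\|v\|\le1,
\]
with equality only for $v\in\{e_1,\dots,e_K\}$. This is the dual form of the sufficiently scattered condition of \cite{HSS}.

The identity matrix is scattered. For an example without anchors, take $K=3$ and let the rows of $W$ be the six permutations of $(\frac34,\frac14,0)$. The vectors $v$ above then form a hexagon. Its vertices are the $e_k$ and the permutations of $(-1,3,3)/5$, which have squared norm $19/25$.

\begin{lemma}\label{lem:scatter}
Let $W^0$ and $W^1$ be scattered. Let $R$ be invertible, with $\one'R=\one'$, $W^0R\ge-\eps$ and $W^1R^{-1}\ge-\eps$. If $\eps=0$, then $R$ is a permutation matrix. If $\|R-I\|\le1/(2K)$, then $\|R-I\|\le C\eps$, where $C$ depends only on $W^0$ and $W^1$.
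\end{lemma}

\begin{proof}
The first part is the determinant argument of \cite{Fu}. For $\eps=0$, all columns of $R$ and $R^{-1}$ have norm at most one. By Hadamard's inequality, $|\det R|=1$ and the columns of $R$ have norm exactly one. So each is some $e_k$.

If the second part fails, there are $R_j=I+t_jE_j$ and $\eps_j$ with $\|E_j\|=1$ and $\eps_j/t_j\to0$. The first part and compactness give $t_j\to0$. Along a subsequence $E_j\to E$, with $\|E\|=1$ and $\one'E=0$, and $R_j^{-1}=I-t_jE+o(t_j)$. So $W^0E\ge0$ at the zero entries of $W^0$, and $W^1E\le0$ at the zero entries of $W^1$. For small $t>0$ this gives $W^0(I+tE)\ge0$ and $W^1(I-tE)\ge0$. Thus $\|e_k\pm tE_{\star k}\|\le1$ for both signs and all $k$. This forces $E=0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:anchors}
Let $\kappa\le\kappa_0(\sW)$, let $M$ and $N$ be large, and assume \eqref{eq:range}. The following hold with constants that depend on $\sW$, $\kappa$ and $\alpha$.
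\begin{enumerate}[(a)]
\item Every regular condition on SNPs alone has $\sE_\alpha\ge c\min(1,M^{-1/2}+\rho)$.
\item The anchor SNP condition has $\sE_\alpha\asymp\min(1,M^{-1/2}+\rho)$.
\item The same order holds if $L=0$ and $\sW$ consists of the relabellings of finitely many scattered matrices, none with a row $0$ or $\one'$.
\item The anchor individual condition has $\sE_\alpha\asymp\sqrt{\log N/M}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:main}(i), (iii) and \eqref{eq:linear}.

In (c), Lemma~\ref{lem:scatter} shows that $\sW$ is rigid and $\omega(\eps,\eta)\le C\eps$. In (b), an $(\eps,\eta)$-ambiguity has $R,R^{-1}\ge-\eps/\delta$, so the lemma with $W^0=W^1=I$ gives the same. Now use Theorem~\ref{thm:main}(ii) if $\rho\le\rho_0$, and the trivial bound $\sE_\alpha\le\sqrt2$ otherwise.

In (d), $R$ is an $(\eps,\eta)$-ambiguity exactly when $R,R^{-1}\ge-\eta$. So $\sW$ is rigid and $\omega(\eps,\eta)\le C\eta$, by the lemma. For small $\eta$, every $R$ with $\one'R=\one'$ and $\|R-I\|=\eta/2$ is such an ambiguity, so $\omega(\eps,\eta)\asymp\eta$. The model does not depend on $m$. We may therefore take $m=\lfloor M/2\rfloor$, and then $\rho\le\rho_0$ for large $N$.
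\end{proof}

Identifiable conditions can be much worse than anchors. The next example also shows that ``finitely many'' cannot be dropped in (c).

\begin{example}
Let $K=3$ and $L=0$. For $0\le t\le1/10$, let $W_t$ have nine rows: the six permutations of $(0,\frac12+t,\frac12-t)$ and the three of $(1-2t,t,t)$. Let $\sW$ consist of all $W_tP$. This is a regular condition.

The matrix $W_0$ contains the identity, so it is scattered. For $t>0$, the vertices of $\{v:W_tv\ge0,\ \one'v=1\}$ are the $e_k$ and the normalised permutations of
\[
v=\big(g,\ -t(\tfrac12-t),\ t(\tfrac12+t)\big)',\qquad g=\tfrac12-\tfrac52t+t^2 .
\]
Since $(\one'v)^2-\|v\|^2=2t^2(2g-\frac14+t^2)>0$, every $W_t$ is scattered. So $\sW$ is rigid, by Lemma~\ref{lem:scatter}.

Let $E$ be the circulant matrix with first row $(0,1,-1)$. The entries of $W_t(I\pm tE)$ lie in $[-2t^2,1]$, and $(I+tE)^{-1}=I-tE+O(t^2)$. So $I+tE$ is a $(Ct^2,0)$-ambiguity, and $\omega(\eps,0)\ge c\sqrt\eps$ for small $\eps$. Hence $0<\nu\le1/2$ in Theorem~\ref{thm:consistency}. The error stays at least of order $1/N$, however many SNPs are typed.
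\end{example}

\appendix

\section{Chebyshev polynomials}

The polynomial $T_n$ satisfies $T_n(\cos\theta)=\cos n\theta$ and $T_n(\cosh\theta)=\cosh n\theta$. I use the classical bound \cite{Riv}
\begin{equation}\label{eq:markov}
\max_{|y|\le1}|T_n^{(k)}(y)|=T_n^{(k)}(1)=\prod_{j=0}^{k-1}\frac{n^2-j^2}{2j+1}\le\frac{n^{2k}}{k!},\qquad0\le k\le n .
\end{equation}
In the first two lemmas $n\ge2$ is even, $p(x)=T_n(2x-1)=\sum_ka_kx^k$ and $\bar p(x)=\max(1,p(x))$.

\begin{lemma}\label{lem:cheb}
For all real $x$ we have $p(x)\ge-1$ and $|p^{(k)}(x)|\le\bar p(x)(2n^2)^k/k!$. If $x$ is at distance $t>0$ from $[0,1]$, then
\[
\tfrac12\exp\big(n\sqrt{\min(t,1)}\big)\le p(x)\le\exp(2n\sqrt t).
\]
\end{lemma}

\begin{proof}
On $[0,1]$ we have $|p|\le1$. At distance $t$ we have $p(x)=\cosh(2n\operatorname{arsinh}\sqrt t)$. Now use $\frac12\min(u,1)\le\operatorname{arsinh}u\le u$.

On $[0,1]$ the bound on the derivatives is \eqref{eq:markov}. Let $y_1,\dots,y_n\in(-1,1)$ be the zeros of $T_n$. For $y\ge1$, the ratio
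\[
\frac{T_n^{(k)}(y)}{T_n(y)}=k!\,\sigma_k\Big(\frac1{y-y_1},\dots,\frac1{y-y_n}\Big)
\]
is positive and non-increasing, so it is at most $T_n^{(k)}(1)$. The case $y\le-1$ follows by symmetry.
\end{proof}

The next lemma estimates $p(x)$ from variables whose means equal $x$ only on average.

\begin{lemma}\label{lem:blossom}
Let $B\ge n$ and let $z_1,\dots,z_B$ be independent. Put $x=B^{-1}\sum_j\E z_j$ and $v_0^2=B^{-1}\sum_j(\E z_j-x)^2$. Suppose that $\E(z_j-x)^2\le v^2$ for all $j$, where $v>0$. Define
\[
\hat p=\sum_{k=0}^na_k\binom Bk^{-1}\sigma_k(z),\qquad V=\exp\big(5(v^2n^4/B)^{1/3}\big).
\]
Then $(\E\hat p^2)^{1/2}\le\bar p(x)V$ and $|\E\hat p-p(x)|\le(v_0/v)\,\bar p(x)V$.
\end{lemma}

\begin{proof}
Put $y_j=z_j-x$. The quantity $\binom Bk^{-1}\sigma_k(z)$ is the average of $\prod_{j\in S}(x+y_j)$ over all sets $S$ of size $k$. So it equals $\sum_l\binom klx^{k-l}\binom Bl^{-1}\sigma_l(y)$, and
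\begin{equation}\label{eq:taylor}
\hat p=\sum_{k=0}^n\frac{p^{(k)}(x)}{k!}\binom Bk^{-1}\sigma_k(y).
\end{equation}
For complex $\zeta$ with $|\zeta|=r$, independence and $\sum_j\E y_j=0$ give
\[
\E\prod_j|1+\zeta y_j|^2=\prod_j\big(1+2\operatorname{Re}\zeta\,\E y_j+r^2\E y_j^2\big)\le\exp(r^2Bv^2).
\]
By Parseval's identity on the circle, $r^{2k}\E\sigma_k(y)^2\le\exp(r^2Bv^2)$. For $k\ge1$ take $r^2=k/(Bv^2)$. This gives $\E\sigma_k(y)^2\le(\me Bv^2/k)^k$.

Now use Lemma~\ref{lem:cheb}, $\binom Bk\ge(B/k)^k$ and $k^k\le\me^kk!$. The $k$-th term of \eqref{eq:taylor} has $L^2$-norm at most
\[
\bar p(x)\frac{(2n^2v)^k}{k!^2}\Big(\frac{\me k}B\Big)^{k/2}\le\bar p(x)\frac{a^k}{k!^{3/2}},\qquad a=\frac{2\me n^2v}{\sqrt B}.
\]
The first claim follows from
\[
\sum_k\frac{a^k}{k!^{3/2}}\le\Big(\sum_k\frac{a^{2k/3}}{k!}\Big)^{3/2}=\exp\big(\tfrac32a^{2/3}\big)\le V .
\]

By independence, $\E\sigma_k(y)=\sigma_k(\E y)$. The same argument, applied to the constants $\E y_j$, bounds the mean of the $k$-th term by $(v_0/v)^k\bar p(x)a^k/k!^{3/2}$. The term $k=0$ equals $p(x)$, and $v_0\le v$. This gives the second claim.
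\end{proof}

\begin{lemma}\label{lem:match}
Let $n\ge1$, $b>0$ and $0<\theta\le1$. There are probability measures $\mu_0$ on $[b\theta^2/5,b]$ and $\mu_1$ on $[0,b]$ with the same first $n$ moments and with $\mu_1(\{0\})\ge\me^{-n\theta}$.
\end{lemma}

\begin{proof}
Put $a=b\tanh^2(\theta/2)\ge b\theta^2/5$ and $f(x)=T_n((a+b-2x)/(b-a))$. Then $f(0)=\cosh n\theta$, and there are points $a=x_0<\dots<x_n=b$ with $f(x_j)=(-1)^j$. By Lagrange interpolation, every polynomial $g$ of degree at most $n$ satisfies
\[
g(0)=\sum_j\lambda_jg(x_j),\qquad\lambda_j=\prod_{i\ne j}\frac{x_i}{x_i-x_j}.
\]
The sign of $\lambda_j$ is $(-1)^j$, so $g=f$ gives $\sum_j|\lambda_j|=\cosh n\theta$. The positive measures
\[
\sum_{j\text{ even}}\lambda_j\delta_{x_j}\qquad\text{and}\qquad\delta_0+\sum_{j\text{ odd}}|\lambda_j|\delta_{x_j}
\]
have the same moments of orders $0,\dots,n$. Their common mass is at most $\me^{n\theta}$. Normalise them.
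\end{proof}

\section{Semialgebraic functions}\label{sec:semi}

I use three standard facts \cite{BCR}.
\begin{itemize}
\item A set defined from semialgebraic sets by a first-order formula is semialgebraic (Tarski--Seidenberg). In particular, $\omega$ is a semialgebraic function.
\item A point in the closure of a semialgebraic set is the limit, as $t\downarrow0$, of a semialgebraic curve in that set (curve selection).
\item A semialgebraic function on $(0,1)$ either vanishes near $0$, or is asymptotic to $at^\nu$ as $t\downarrow0$, with $a\ne0$ and $\nu$ rational (Puiseux).
\end{itemize}

\begin{lemma}\label{lem:doubling}
For every condition there are $c,C>0$ such that $\omega(2\eps,2\eta)\le C\omega(\eps,\eta)$ whenever $0<\eps,\eta\le c$.
\end{lemma}

\begin{proof}
Suppose not. Then the origin lies in the closure of the semialgebraic set
\[
\{(\eps,\eta,s)\in(0,\infty)^3:\ s\,\omega(2\eps,2\eta)>\omega(\eps,\eta)\}.
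\]
Select a curve $(\eps(t),\eta(t),s(t))\to0$ in this set. Both $\eps(t)$ and $\eta(t)$ are asymptotic to positive multiples of positive powers of $t$. So there is a constant $D$ such that $2\eps(t)\le\eps(Dt)$ and $2\eta(t)\le\eta(Dt)$ for small $t$.

Put $g(t)=\omega(\eps(t),\eta(t))$. Since $\omega$ is non-decreasing in both arguments, $s(t)g(Dt)>g(t)$ for small $t$. This is impossible if $g$ vanishes near $0$. Otherwise $g(t)\sim at^\nu$, so $g(Dt)/g(t)$ is bounded, which contradicts $s(t)\to0$.
\end{proof}

\end{document}
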